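# Branch-and-Bound for Noisy Gas-Lift Allocation with Precedence Constraints: A Threshold at Dimension Two

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lift-gas allocation with activation precedences is strongly NP-hard, yet its piecewise-linear formulation was proposed for optimizing very large oil fields exactly. This paper identifies the field dimensions in which noise guarantees that branch-and-bound succeeds. Suppose that the nominal data are bounded, a fixed fraction of the N wells have adjustable rates, the profits carry independent Gaussian errors of fixed variance, and the gas supply is random on the scale of N. Suppose also that the precedence graph is two-dimensional, for instance planar with boundedly many ancestors per well. Then, with any prescribed probability below one, the integrality gap is O(1/N) and best-bound search needs a number of nodes bounded independently of N. In every dimension above two there are fields on which, under weak noise, $2^{\Omega(\sqrt N)}$ nodes are needed with high probability, even after all unlifted K-cover inequalities are added.**

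## I. INTRODUCTION

Many oil wells produce only when compressed gas is injected into them, and a field seldom has enough gas to run every well at its best rate. The operator must choose which wells to open and divide the gas among them, under rules that let some wells open only if others do. The classical recipe puts a price on gas and equalizes marginal returns [1]. Camponogara and de Conto [2] instead wrote the problem as a mixed-integer linear program and argued that this makes exact solutions possible for very large fields. They adapted the K-cover inequalities of Boyd [3] and left the behavior on large instances for later study. Since the problem is strongly NP-hard, a justification must use special features of oil fields. We use two: wells are spread over a surface, and their performance is measured with error.

Probabilistic guarantees for branch-and-bound are known mainly for programs with random constraints. Lueker [4] bounded the integrality gap of random knapsacks. Dey, Dubey and Molinaro [5] proved that best-bound search builds a polynomial tree on random binary packing programs with a fixed number of rows. Later work covers other distributions [6], [7] and branch-and-price for random two-stage programs [8]. These results do not accommodate a linear number of precedence rows chosen by an adversary. The smoothed analysis of Beier and Vöcking [9] requires a pseudo-polynomial algorithm, which the general problem lacks unless P = NP.

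This paper makes three contributions. First, for two-dimensional fields with bounded nominal data, enough adjustable wells, a fixed level of Gaussian noise and a random gas supply, the search tree is bounded in probability, independently of the size of the field. No cuts are needed. Second, two is the exact threshold. In every higher dimension some weakly perturbed fields need $2^{\Omega(\sqrt N)}$ nodes, even with all unlifted K-cover inequalities. Third, the noise is essential, since the same lower bound holds on planar fields when its standard deviation is at most $1/N$. The constants in the first result are very large, so it describes growth with $N$ and does not predict running times.

The mechanism comes from statistical physics. Imry and Ma [10] observed that the noise in a region of $r$ sites has order $\sqrt r$, which competes with the boundary of the region in dimensions up to two. Aizenman and Wehr [11] proved that noise then removes macroscopic jumps. Quantitative versions on the square lattice appear in [12] and, without translation invariance, in [13]. We borrow from this work the idea of shifting the noise at many scales. Our problem requires a different conclusion: the jump at the price selected by the gas supply must have *bounded* size, for a general graph and arbitrary nominal data. The lower bound builds on the noise-flipping argument of Ding and Zhuang [14] and the coarse-graining of Fisher, Fröhlich and Spencer [15].

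Section II states the model and the results, Section III describes the relaxation through prices, and Sections IV and V prove the upper and lower bounds.

## II. PROBLEM DEFINITION

A field is specified by:

- a set of wells $\mathcal N=\{1,\dots,N\}$;
- an acyclic digraph $G$ on $\mathcal N$, where an arc $(m,n)$ means that $n$ may produce only if $m$ does;
- probe rates $0=q^{n,0}<q^{n,1}<\dots<q^{n,\kappa(n)}$ and profits $f^{n,0}=0,f^{n,1},\dots,f^{n,\kappa(n)}$ for each well $n$.

A well is either shut or run at a rate in $[q^{n,1},q^{n,\kappa(n)}]$, with linearly interpolated profit. Concavity is not assumed. For a gas supply $B\ge0$, the compact formulation of [2] is equivalent to

$$
\begin{aligned}
\mathrm{OPT}=\text{Max}\quad&\textstyle\sum_{n,k}f^{n,k}\lambda_{n,k}\\
\text{S.to:}\quad&\textstyle\sum_{n,k}q^{n,k}\lambda_{n,k}\le B\\
&y_n\le y_m\quad\text{for each arc }(m,n)\\
&\textstyle\sum_{k=1}^{\kappa(n)}\lambda_{n,k}=y_n=\sum_{k=2}^{\kappa(n)}x_{n,k}\le1\\
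&0\le\lambda_{n,k}\le x_{n,k}+x_{n,k+1},\qquad x_{n,k}\in\{0,1\},
\end{aligned}\tag{1}
$$

where terms $x_{n,k}$ with $k\notin\{2,\dots,\kappa(n)\}$ are omitted. Wells with $\kappa(n)\ge2$ are *adjustable*. We also allow *fixed-rate* wells, which have $\kappa(n)=1$ and the single binary variable $y_n=\lambda_{n,1}$.

Branch-and-bound takes any optimal solution of the linear relaxation at a node. A well is *settled* in that solution if $y_n\in\{0,1\}$ and its positive $\lambda_{n,k}$ lie on one probe point or two consecutive ones. If all wells are settled, the solution gives a feasible allocation and the node is closed. Otherwise the algorithm branches on any fractional binary variable of an unsettled well. Nodes that are infeasible, or no better than the incumbent, are discarded.

The *best-bound* rule always selects an open node of largest value. It branches only at nodes of value at least OPT, because either the incumbent is optimal or some open node contains an optimal solution.

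*Assumption 1:* For constants $M\ge1$ and $\sigma>0$:

i) $\kappa(n)\le M$, $q^{n,\kappa(n)}\le M$ and $q^{n,k}-q^{n,k-1}\ge1/M$ throughout, and at least $N/M$ wells are adjustable;

ii) $f^{n,k}=\bar f^{n,k}+\sigma\xi_{n,k}$ for $k\ge1$, where the $\bar f^{n,k}\in[-M,M]$ are arbitrary and the $\xi_{n,k}$ are independent standard Gaussians; and

iii) $B$ is independent of $\xi$ and has a density bounded by $M/N$.

As in [2], $A_n^+$ is the set of ancestors of $n$, including $n$, and $l(R)=\bigcup_{n\in R}A_n^+$. The *boundary* of $R\subseteq\mathcal N$ consists of the wells needed on both sides:
$$\partial R=l(R)\cap l(\mathcal N-R).$$

*Definition 1:* $G$ has *dimension at most $D$, with constant $M$,* if for each integer $r\ge1$ the wells can be partitioned into regions of at most $r$ wells with $\sum_R|\partial R|\le MNr^{-1/D}$.

*Proposition 1:* Suppose that $|A_n^+|$ is bounded by a constant. Then $G$ has dimension at most 2, with a constant independent of $N$, if either

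i) its underlying graph excludes a fixed minor, as planar graphs do; or

ii) the wells are points of the plane at mutual distance at least 1 and the arcs have bounded length.

*Proof:* Singletons suffice for bounded $r$. For any partition, $\sum_R|\partial R|\le2\sum_R|l(R)-R|$, because a well of $R\cap\partial R$ lies in $l(R')-R'$ for another region $R'$.

In case (i), the arcs can be divided into pieces with at most $r$ vertices each, so that the vertices shared by pieces number $O(N/\sqrt r)$, counted with multiplicity. This is the division of [16], applied with the separators of [17]. Assign each well to one piece containing it, leaving isolated wells as singletons. A path from $u\in l(R)-R$ into $R$ has an arc $(m,n)$ with $m\notin R$ and $n\in R$. If this arc belongs to the piece of $R$, then $m$ is shared, and otherwise $n$ is. Thus $u$ is an ancestor of a shared vertex of that piece, which gives the bound.

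In case (ii), use a randomly shifted grid of squares whose side is a small multiple of $\sqrt r$. A well has an ancestor in another square with probability $O(1/\sqrt r)$. ■

**Theorem 1:** For all $M\ge1$ and $\sigma,\delta>0$ there is a constant $C_0$ with the following property. Let Assumption 1 hold and let $G$ have dimension at most 2 with constant $M$. Then, with probability at least $1-\delta$, the value of the linear relaxation is at most $\mathrm{OPT}+C_0/N$, and every run of best-bound branch-and-bound creates at most $C_0$ nodes.

**Theorem 2:** In each case below there are positive constants $M,c,\sigma_0$ and an infinite family of fields that satisfy Assumption 1(i)–(ii) and have $|A_n^+|\le14$. With probability $1-o(1)$, for every $B\in[N/3,2N/3]$, every run of branch-and-bound on these fields creates at least the stated number of nodes. This holds for any node selection rule, even if all unlifted K-cover inequalities are added to (1).

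a) For any given $D>2$: fields of dimension at most $D$ with constant $M$, any $\sigma\le\sigma_0$, and $2^{c\sqrt N}$ nodes.

b) Fields built on the cubic grid, any $\sigma\le\sigma_0$, and $2^{cN^{2/3}/\sqrt{\log N}}$ nodes.

c) Planar fields, any $\sigma\le1/N$, and $2^{c\sqrt N}$ nodes.

## III. PRICES, PLANS AND BLOCKS

The following notation is used throughout:

- $\Omega=\{(n,k):1\le k\le\kappa(n)\}$ is the set of *increments*, and $\Omega(R)$ contains those of the wells in $R$;
- $e=(n,k)$ has weight $w_e=q^{n,k}-q^{n,k-1}$ and profit $p_e=f^{n,k}-f^{n,k-1}$, and $w(S)$, $p(S)$ denote sums over $S\subseteq\Omega$;
- a *plan* gives each well a level in $\{0,\dots,\kappa(n)\}$, respecting precedence but ignoring $B$, and is identified with the set $I$ of increments up to those levels;
- $v_\mu(I)=p(I)-\mu w(I)$ is the value of $I$ at gas price $\mu$, and $\Phi(\mu)=\max_Iv_\mu(I)$; and
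- $\operatorname{reg}_\mu(I)=\Phi(\mu)-v_\mu(I)$ is the *regret* of $I$.

Under Assumption 1, both $|\Omega|$ and $w(\Omega)$ are at most $MN$. Given all other increment profits, $p_{n,k}$ is Gaussian with variance $\sigma^2/(\kappa(n)-k+1)$. Its conditional density is therefore at most $\phi=\sqrt M/\sigma$.

### A. Thresholds

The next facts are standard in parametric closure problems [18].

*Proposition 2:*

i) Each $e$ has a threshold $\tau_e$ such that $e$ lies in every optimal plan for $\mu<\tau_e$ and in none for $\mu>\tau_e$. The smallest optimal plan is $I(\mu)=\{e:\tau_e>\mu\}$. The *block* $S_e=\{e':\tau_{e'}=\tau_e\}$ satisfies $\tau_e=p(S_e)/w(S_e)$.

ii) Each $\tau_e$ is nondecreasing in $p$, and $\tau_e(p+tw)=\tau_e(p)+t$.

iii) Along a line $p+ta$, the threshold $\tau_e$ is continuous and piecewise linear, with slope $a(S_e)/w(S_e)$ at all but finitely many $t$.

*Proof:* Plans are closed under union and intersection. Let $I$ and $I'$ maximize linear objectives $a$ and $a'$, where $a>a'$ in every coordinate. Comparing $I$ with $I\cup I'$ gives $a(I'-I)\le0$. Comparing $I'$ with $I\cap I'$ gives $a'(I'-I)\ge0$. Hence $I'\subseteq I$, which yields the thresholds and (ii).

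Letting the price tend to $\mu$ from either side shows that $\{e:\tau_e>\mu\}$ and $\{e:\tau_e\ge\mu\}$ are both optimal. This completes (i).

By (ii), $\tau_e$ is continuous. By (i), it always equals one of the finitely many affine functions $(p+ta)(S)/w(S)$. Away from their crossings, it locally follows the one given by $S_e$. ■

The *demand* at price $\mu$ is $Q(\mu)=w(I(\mu))$.

### B. Relaxations at the Nodes

The fixings at a node determine *allowed* levels for each well. If $x_{n,k}=1$ is fixed, they are $k-1$ and $k$. Otherwise they are 0 and the endpoints of the segments not fixed to zero. A fixed-rate well is restricted only by a fixing of $y_n$. A plan is allowed if all its levels are.

*Proposition 3:* Without the supply row, the vectors $\lambda$ feasible for the relaxation at a node are exactly the convex combinations of allowed plans. With that row, an optimal solution is a convex combination of plans that maximize $v_{\mu'}$ among allowed plans, for some price $\mu'$.

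*Proof:* Every allowed plan extends to a solution. Conversely, given a solution, draw $\theta$ uniformly from $[0,1]$ and open the wells with $y_n>\theta$. Give each open well level $k$ with probability $\lambda_{n,k}/y_n$. This is a random allowed plan with mean $\lambda$. For the last claim, take $\mu'$ to be an optimal multiplier of the supply row. ■

### C. Illustrative Example

Let well 1 precede well 2, both with fixed rate 1 and with profits 1 and 5. Let well 3 be unconstrained, with profits 10 and 12.9 at rates 1 and 2. Wells 1 and 2 form a block of threshold 3, while the increments of well 3 have thresholds 10 and 2.9.

For $B=2$, the relaxation opens well 3 and takes half of the block, obtaining 13. Giving the spare unit to well 3 instead is feasible and yields 12.9. The gap is small because the divided block is light and an adjustable well has marginal profit close to the price. The next section shows that both features are typical in two dimensions.

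## IV. TWO-DIMENSIONAL FIELDS

The hypotheses of Theorem 1 hold throughout this section. Prices are considered up to an integer $\Lambda\ge1$, and $C$ denotes constants depending only on $M,\sigma,\Lambda$.

### A. Most Blocks Are Light

*Proposition 4:* For each $\varepsilon>0$ there is $s=s(M,\sigma,\Lambda,\varepsilon)$ such that
$$\mathbb E\,w\big(\{e:0\le\tau_e\le\Lambda,\ w(S_e)>s\}\big)\le\varepsilon N.$$

*Proof:* Call the increments in this set *heavy*, and let $\beta_R(p)$ be their weight within $\Omega(R)$.

(*Part I: one region*) Suppose that $w(\Omega(R))\le s/2$. Let $p^t$ be obtained from $p$ by adding $tw_e$ for each $e\in\Omega(R)$. We claim that
$$\int_0^1\beta_R(p^t)\,dt\le4\Gamma_R,\qquad\Gamma_R=\sum_{n\in\partial R}\big(|f^{n,1}|+(\Lambda+1)M\big).\tag{2}$$

By Proposition 2, $\tau_e(p^t)-t$ is nonincreasing. When $e$ is heavy, this function lies in $[-1,\Lambda]$ and has slope at most $-1/2$, apart from finitely many $t$. Let $c_e(t)$ be its truncation to $[-1,\Lambda]$. The integral in (2) is then at most
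$$2\sum_{e\in\Omega(R)}w_e\big(c_e(0)-c_e(1)\big).$$

Now charge separate prices inside and outside $R$:
$$H(\nu,\mu)=\max_I\ \big[p(I)-\nu\,w(I\cap\Omega(R))-\mu\,w(I-\Omega(R))\big].$$
Let $W(\nu,\mu)$ be the gas used in $R$ by the smallest maximizer. It is nonincreasing in $\mu$ by Proposition 2(ii), and it equals $-\partial H/\partial\nu$ for almost every $\nu$. Moreover,
$$\sum_{e\in\Omega(R)}w_e(c_e(t)+1)=\int_{-1}^{\Lambda}W(\nu,\nu+t)\,d\nu.$$
Consequently,
$$
\begin{aligned}
\sum_{e\in\Omega(R)}w_e\big(c_e(0)-c_e(1)\big)&\le\int_{-1}^{\Lambda}\big[W(\nu,-1)-W(\nu,\Lambda+1)\big]\,d\nu\\
&=H(-1,-1)-H(\Lambda,-1)-H(-1,\Lambda+1)+H(\Lambda,\Lambda+1).
\end{aligned}
$$

The set $\partial R$ contains its own ancestors. Opening its shut wells at level 1 therefore turns a plan into a plan, and changes its value at these prices by at most $\Gamma_R$. Once $\partial R$ is open, the choices inside and outside $R$ are independent, because every arc between the two sides starts in $\partial R$. Hence $0\le H(\nu,\mu)-h_1(\nu)-h_2(\mu)\le\Gamma_R$ for some functions $h_1,h_2$. The alternating sum is at most $2\Gamma_R$, proving (2).

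(*Part II: one scale*) Let $T\ge1$ and an integer $J$ be parameters. Put $r_j=4^j\lceil\sigma TM\rceil^2$ for $j=1,\dots,J$, and $s=6Mr_J$. If $N<r_J$, nothing is heavy, so assume $N\ge r_J$.

For each $j$, take the partition of Definition 1 with $r=r_j$, and merge regions until all sizes lie in $[r_j,3r_j]$. Merging does not increase the total boundary, since $\partial(R\cup R')\subseteq\partial R\cup\partial R'$.

For a region $R$, let $q_R$ have entries $q^{n,k}$ for $n\in R$ and zero elsewhere. Its Euclidean norm lies between $\sqrt{|R|}/M$ and $M^{3/2}\sqrt{|R|}$. Put $u_R=q_R/\|q_R\|$ and $Z_R=\langle\xi,u_R\rangle$. Replacing $\xi$ by $\xi+\theta u_R$ replaces $p$ by $p^t$ with $t=\sigma\theta/\|q_R\|$, and $t\le1$ for $\theta\le T$. Define
$$g(z)=\frac1T\int_0^Te^{\theta z-\theta^2/2}\,d\theta.$$
The Gaussian change-of-mean formula and (2) give
$$\mathbb E[\beta_R\,g(Z_R)]\le\frac{4\|q_R\|}{\sigma T}\,\mathbb E\,\Gamma_R\le\frac{C\sqrt{r_j}\,|\partial R|}{T}.$$
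Because the dimension is at most 2, summing over the regions of scale $j$ yields
$$\sum_R\mathbb E[\beta_R\,g(Z_R)]\le CN/T.\tag{3}$$

(*Part III: all scales*) Fix a well $n$, let $R_j$ be its region at scale $j$, and put $\bar g_n=J^{-1}\sum_jg(Z_{R_j})$. Then $\mathbb E\,\bar g_n=1$. For $i\le j$, the correlation $\rho\in[0,1]$ of $Z_{R_i}$ and $Z_{R_j}$ is at most $\|q_{R_i}\|/\|q_{R_j}\|\le C2^{i-j}$. Also,
$$\mathbb E[g(Z_{R_i})g(Z_{R_j})]=\frac1{T^2}\int_0^T\!\!\int_0^Te^{\rho\theta\theta'}d\theta\,d\theta'\le1+\rho e^{T^2}.$$
Thus $\operatorname{Var}\bar g_n\le Ce^{T^2}/J$.

Average (3) over $j$ and use $1\le\bar g_n+|\bar g_n-1|$. The expected heavy weight is at most
$$CN/T+CN\sqrt{e^{T^2}/J}.$$
Choosing first $T$ and then $J$ large proves the claim. ■

### B. Thresholds Do Not Crowd

Let $\mu_j=j/N$, and let $d_j=Q(\mu_{j-1})-Q(\mu_j)$ be the weight of the increments with thresholds in $(\mu_{j-1},\mu_j]$.

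*Proposition 5:* For each $\varepsilon>0$ there is $L=L(M,\sigma,\Lambda,\varepsilon)$ such that
$$\mathbb E\sum_{j=1}^{\Lambda N}d_j\,\mathbf 1[d_j>L]\le\varepsilon N.$$

*Proof:* Take $s$ from Proposition 4 for $\varepsilon/2$. Fix $e$ and condition on all other increment profits.

The plans that exclude $e$ are closed under union and intersection, as are those that include it. These two families define thresholds $\tau^0_{e'}$ and $\tau^1_{e'}$, possibly infinite, that do not depend on $p_e$. Optimal plans belong to the first family above $\tau_e$ and to the second below it. Hence $\tau_{e'}\in\{\tau^0_{e'},\tau^1_{e'}\}$ whenever $e'\notin S_e$.

As a function of $p_e$, the threshold $\tau_e$ is nondecreasing, with slope at least $1/s$ where $w(S_e)\le s$. So for any fixed $z$,
$$\mathbb P\big(w(S_e)\le s,\ |\tau_e-z|\le1/N\big)\le2s\phi/N.$$
Summing over $z=\tau^0_{e'},\tau^1_{e'}$ with weights $w_{e'}$ gives
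$$\mathbb E\Big[\mathbf 1[w(S_e)\le s]\ w\big(\{e'\notin S_e:|\tau_{e'}-\tau_e|\le1/N\}\big)\Big]\le4Ms\phi.$$
By Markov's inequality, the probability that $w(S_e)\le s$ and $\tau_e$ falls in an interval with $d_j>L$ is at most $4Ms\phi/(L-s)$. Multiply by $w_e$, sum over $e$, and take $L$ large. ■

### C. Buffers

*Definition 2:* An adjustable well $n$ is a *buffer* at price $\mu$ if every plan of regret less than 1 runs it at level 1 or 2. Its *slope* is $p_{n,2}/w_{n,2}$.

*Proposition 6:* For each $\varepsilon>0$ there are $c=c(M,\sigma,\Lambda,\varepsilon)>0$ and an event $\mathcal E$ of probability at least $1-\varepsilon$ with the following property. For each $\mu\in[0,\Lambda]$ and each interval in $[-1,\Lambda+1]$ of length at least $a/N$, the probability that $\mathcal E$ occurs and fewer than $ca/2$ buffers have slope in the interval is at most $4/(ca)$.

*Proof:* Definition 1 with $r=1$ gives $\sum_n(|A_n^+|-1)\le MN$. Hence at least $N/(2M)$ adjustable wells have at most $2M^2$ proper ancestors.

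Call a well $m$ *poor* if $\xi_{m,1}<-z$, where $z$ is a large constant. Let $\mathcal E$ be the event that at least half of those adjustable wells $n$ have no poor well in $A_n^+$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1-\varepsilon$. Condition on the set of poor wells, which leaves different wells independent.

Put $F=1+\Lambda M+2M^2(M+\sigma z+\Lambda M)$. For each well $n$ counted in $\mathcal E$, consider the event that $f^{n,1}\in[F,F+1]$, its slope lies in the given interval, and $f^{n,k}\le0$ for all $k\ge3$. Gaussian densities are bounded below on bounded sets, so this event has probability at least a constant times $a/N$.

On this event $n$ is a buffer. Indeed, a plan that runs $n$ at neither level 1 nor level 2 gains at least 1 by moving $n$ to level 1 and opening its shut ancestors at level 1.

These events are conditionally independent, and on $\mathcal E$ their expected number is at least $ca$ for a suitable $c$. Chebyshev's inequality finishes the proof. ■

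### D. Bounding the Tree

At a given price, an increment is *$\Delta$-ambiguous* if it belongs to some but not all plans of regret at most $\Delta$. The next proposition is deterministic. As in [5], it relates branching to solutions of small Lagrangian regret.

*Proposition 7:* Let $\mu\ge0$ and $\eta,L,L'>0$, with $0\le B-Q(\mu)\le L$. Put
$$\Delta_1=\eta L,\qquad\eta'=2M\Delta_1,\qquad\Delta_2=3\Delta_1+2\eta'L'.$$
Suppose that, at price $\mu$:

i) at least $ML$ buffers have slope in $[\mu-\eta,\mu)$;

ii) some buffer has slope in $(\mu+\eta'/2,\mu+\eta']$, and another has slope in $[\mu-\eta',\mu-\eta'/2)$;

iii) $Q(\mu-2\eta')-Q(\mu+2\eta')\le L'$; and

iv) $\Delta_2<1$, and at most $k$ increments are $\Delta_2$-ambiguous.

Then the integrality gap is at most $\Delta_1$, and the best-bound tree has depth at most $Mk$.

*Proof:* (*Gap*) The plan $I(\mu)$ runs the buffers in (i) at level 1. Each can take at least $1/M$ more gas along its first segment. Distributing $B-Q(\mu)$ among them gives
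$$\mathrm{OPT}\ge\Phi(\mu)+\mu B-\Delta_1.$$
A convex combination of plans that respects the supply has profit at most $\Phi(\mu)+\mu B$ minus its average regret. This bounds the gap. It also shows that the relaxed solution at any branched node has average regret at most $\Delta_1$.

(*Depth*) We show by induction down the tree that branching involves only wells that are not buffers and have a $\Delta_2$-ambiguous increment.

At a branched node, decompose the solution as in Proposition 3, with price $\mu'$. Some plan $I$ in the decomposition has $\operatorname{reg}_\mu(I)\le\Delta_1$. It runs the first buffer in (ii) at level 2, since otherwise raising that buffer would gain more than $\Delta_1$. By induction no buffer is restricted, so lowering it gives an allowed plan. Therefore $\mu'$ is at most its slope, and $\mu'\le\mu+\eta'$. The second buffer similarly gives $\mu'\ge\mu-\eta'$.

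Comparing any plan $I'$ with $I(\mu\pm2\eta')$ at the prices $\mu\pm2\eta'$ gives
$$Q(\mu+2\eta')-\frac{\operatorname{reg}_\mu(I')}{2\eta'}\le w(I')\le Q(\mu-2\eta')+\frac{\operatorname{reg}_\mu(I')}{2\eta'}.$$
If $I'$ also occurs in the decomposition, then $v_{\mu'}(I')=v_{\mu'}(I)$. Hence
$$
\begin{aligned}
\operatorname{reg}_\mu(I')&\le\Delta_1+\eta'|w(I')-w(I)|\\
&\le\Delta_1+\eta'L'+\tfrac12\big(\Delta_1+\operatorname{reg}_\mu(I')\big).
\end{aligned}
$$
Thus every plan in the decomposition has regret at most $\Delta_2<1$. All buffers are settled, and so are all wells without an ambiguous increment. This completes the induction.

At most $k$ wells are ever branched on, and each has at most $M$ binary variables. ■

*Proof of Theorem 1:* Fields of bounded size are covered by enlarging $C_0$, so let $N$ be large. Put $\varepsilon=\delta/6$.

If $B\ge Q(0)$, the almost surely unique optimal plan at price 0 solves the root. Otherwise define $j^*\ge1$ by $Q(\mu_{j^*})\le B<Q(\mu_{j^*-1})$. Assumption 1(iii) gives
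$$\mathbb P(j^*=j\mid\xi)\le Md_j/N.$$

Since $\Lambda Q(\Lambda)\le\sum_e|p_e|$, we can fix $\Lambda$ so that $\mathbb P(j^*>\Lambda N)\le\varepsilon$. By Proposition 5, we can then fix $L\ge1$ so that $\mathbb P(j^*\le\Lambda N,\ d_{j^*}>L)\le\varepsilon$. For any events $\mathcal F_j$ determined by $\xi$,
$$\mathbb P\big(j^*\le\Lambda N,\ d_{j^*}\le L,\ \mathcal F_{j^*}\big)\le\frac{ML}N\sum_{j=1}^{\Lambda N}\mathbb P(\mathcal F_j).\tag{4}$$

Set $\eta=a/N$. We apply (4) to failures of the conditions of Proposition 7 at $\mu_j$, choosing the constants $a$, $L'$ and $k$ in that order.

- For large $a$, Proposition 6 bounds by $12/(ca)$ the probability that $\mathcal E$ occurs and (i) or (ii) fails.
- Each threshold lies within $2\eta'$ of at most $8MaL+1$ of the prices $\mu_j$. Thus (iii) fails for at most $(8MaL+1)MN/L'$ indices.
- With $a$ and $L'$ fixed, $\Delta_2$ is a constant divided by $N$. If $e$ is ambiguous, the best values with and without $e$ differ by at most $\Delta_2$. Given the other profits, this confines $p_e$ to an interval of length $2\Delta_2$, as in the isolation argument of [9]. So (iv) fails with probability at most $2MN\Delta_2\phi/k$.

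In each case the constant can be chosen to make (4) at most $\varepsilon$. Including the failure of $\mathcal E$, the total exceptional probability is at most $6\varepsilon$. Outside it, Proposition 7 applies at $\mu_{j^*}$, giving a gap of at most $aL/N$ and at most $2^{Mk+1}$ nodes. ■

## V. FIELDS OF HIGHER DIMENSION

We now construct fields in which opening almost everything and opening almost nothing are both nearly optimal at one price, while intermediate choices have large regret. In this section $C$ and $c$ depend only on the family of graphs.

### A. Construction

Let $b\ge2$ be an integer, $L=b^\ell$, and $P_L$ the path on $\{0,\dots,L-1\}$. The *site graph* is the Cartesian product $X=Y\times P_L$, where $Y$ is one of the following:

- $P_L$, with $b=2$ and $D=2$;
- $P_L\times P_L$, with $b=2$ and $D=3$; or
- a discrete Laakso space [19], with $D=2+\log_b2$. Its vertices are the pairs $(x,\omega)\in P_L\times\{0,1\}^\ell$. An edge either changes $x$ by 1, or flips $\omega_i$ when $x\ne0$ and $b^{i-1}$ is the largest power of $b$ dividing $x$.

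The graph $X$ has $n_0=L^D$ sites and maximum degree at most 6. A *$j$-cell* is obtained by restricting each path coordinate to an interval $[ab^j,(a+1)b^j)$ and, in the third case, fixing $\omega_{j+1},\dots,\omega_\ell$. It has $b^{Dj}$ sites, and at most $Cn_0b^{-j}$ edges join different $j$-cells.

Balls of radius $r\ge1$ have at most $Cr^3$ sites. In the third case this holds because at most $\log_2(2r)+2$ different bits can be flipped within the ball.

Write $\operatorname{cut}(U)$ for the set of edges leaving a set $U$ of sites. For every $j$-cell $Z$,
$$\min(|U\cap Z|,|Z-U|)\le3b^j\,\big|\{\text{edges of }\operatorname{cut}(U)\text{ inside }Z\}\big|.\tag{5}$$
To see this, join two independent uniform sites of $Z$ by correcting one coordinate at a time. In the Laakso factor, go to the left end of the interval, sweep right while correcting bit $i$ at offset $b^{i-1}$, and return to the target position. At each position of a sweep the first $j$ bits are uniform. In all three cases, each edge is used with probability at most $3b^j/|Z|$. The two sites are separated by $U$ with probability at least $\min(|U\cap Z|,|Z-U|)/|Z|$, which gives (5). The same paths show that cells are connected and that $X$ has diameter at most $CL$.

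The field has the following wells of fixed rate 1:

- a well for each site, with nominal profit 2;
- for each edge $uv$, an *upstream* well preceding $u$ and $v$, with nominal profit 1; and
- for each edge $uv$, a *downstream* well following $u$ and $v$, with nominal profit 3.

If these number $N'$, add $\lceil N'/100\rceil$ isolated adjustable wells with probe rates 1 and 2 and nominal profits 0. Then $3n_0\le N\le8n_0$. Each well has at most 14 ancestors and 14 descendants, itself included, and its only binary variable equals its activation variable.

Take cells as regions, assigning the two wells of each edge to the cell of one endpoint and leaving isolated wells as singletons. This shows that the field has dimension at most $D$. For $Y=P_L$ it is planar.

### B. Two Competing Plans

Fix the price at 2. Given the activation pattern $y\in\{0,1\}^X$ of the sites, optimize all other wells. Up to a term independent of $y$, the resulting value is
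$$F(y)=\sigma\sum_v\xi_v\big(y_v-\tfrac12\big)+\sum_{uv}\big[\alpha_{uv}y_uy_v+\beta_{uv}(1-y_u)(1-y_v)\big],$$
where $\alpha_{uv}=(1+\sigma\xi^{\rm down}_{uv})^+$ and $\beta_{uv}=(1-\sigma\xi^{\rm up}_{uv})^+$. Let $F^*=\max F$, let $m(y)$ be the smaller of the numbers of zeros and ones in $y$, and put $t=1/(24L)$.

*Proposition 8:* Fix $\varepsilon>0$. Suppose that $D>2$ and $\sigma$ is at most a small constant depending on $\varepsilon$ and the family, or that $D=2$ and $\sigma\le1/N$. With probability $1-o(1)$:

i) $F(y)\le F^*-t(m(y)-\varepsilon n_0)$ for every $y$; and

ii) there are patterns $y^-$ with at most $\varepsilon n_0$ ones and $y^+$ with at most $\varepsilon n_0$ zeros such that $F(y^\pm)\ge F^*-\varepsilon tn_0$.

*Proof:* If $\sigma\le1/N$, then with probability $1-o(1)$ the noise changes $F$ by $O(1)$, uniformly in $y$. Without noise, $F$ counts the edges whose ends agree. Both claims then follow from (5) with $Z=X$ and from the two constant patterns.

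Assume now that $D>2$. We use Gaussian concentration: an $a$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $z$ with probability at most $2e^{-z^2/(2a^2)}$.

(*Part I: flipping*) Put $\Psi(\xi)=\max_y[F(y)+t\,m(y)]$. Following [14], let $\theta_U$ negate $\xi_v$ for $v\in U$. On edges inside $U$, let it send $(\xi^{\rm down},\xi^{\rm up})$ to $(-\xi^{\rm up},-\xi^{\rm down})$. This preserves the law of $\xi$ and exchanges $\alpha$ and $\beta$ on those edges.

Call $U$ a *bond* if $U$ and its complement are nonempty and connected, and $|U|\le n_0/2$. By (5), $t|U|\le|\operatorname{cut}(U)|/8$. Call a site *good* if every bond $U$ containing it satisfies
$$\sum_{uv\in\operatorname{cut}(U)}\min(\alpha_{uv},\beta_{uv})\ge\tfrac12|\operatorname{cut}(U)|,\qquad\Psi(\theta_U\xi)-\Psi(\xi)\le\tfrac14|\operatorname{cut}(U)|.\tag{6}$$

Let $y$ attain $\Psi$, and suppose that it differs at two good sites. Delete the maximal connected set around the first site on which $y$ is constant, and let $W$ be the remaining component containing the second site. One of $W$ and its complement is a bond $U$. It contains a good site, and $y$ disagrees across every edge of $\operatorname{cut}(U)$.

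Flipping $y$ on $U$ while replacing $\xi$ by $\theta_U\xi$ then gains at least $(\frac12-\frac18)|\operatorname{cut}(U)|$, contradicting (6). So $y$ is constant on the good sites, and
$$\Psi\le F^*+t\cdot\#\{\text{sites that are not good}\}.\tag{7}$$

(*Part II: counting bonds*) Fix a site $v$ and consider the bonds $U\ni v$ with $|\operatorname{cut}(U)|=P$.

We first order the edges of $\operatorname{cut}(U)$ so that consecutive distances sum to at most $CP$, using a cycle-space argument as in [20]. A *square* is the product of an edge of $Y$ and an edge of $P_L$. Join two edges of the cut if they share a square. Each resulting component meets every square in an even number of edges. The squares, together with the cycles of any one layer $Y\times\{i\}$, generate all cycles of $X$ modulo 2. A component with no edge inside some layer is therefore itself a cut, and it equals $\operatorname{cut}(U)$ because the cut of a bond is minimal. Thus there is either one component or at most $P/L$ of them. Traversing each, and paying $CL$ to move between them, gives the order.

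Next we coarse-grain as in [15]. Let $U_j$ be the union of the $j$-cells in which $U$ has a strict majority. Then $U_0=U$, $U_\ell=\emptyset$, and (5) gives $|U\triangle U_j|\le3b^jP$. Hence $U_j\triangle U_{j+1}$ has at most $Cb^jP$ sites and consists of at most
$$k_j=CPb^{-(D-1)j}$$
$j$-cells. Each of these lies in a $(j+1)$-cell containing an edge of $\operatorname{cut}(U)$. Once $k_j<1$, the set $U_j$ is empty. It follows that $|U|\le CP^2$, so the cut lies within distance $CP^2$ of $v$.

Suppose $k_j\ge1$. The pair $(U_j,U_{j+1})$ is determined by the cells of $U_i\triangle U_{i+1}$ for $i\ge j$, which number at most $Ck_j$. Describe each by its level, its position in its parent cell, and a cut edge in that parent. List the descriptions in the order found above.

Levels and positions admit $e^{Ck_j}$ choices, since the numbers $i-j$ sum to at most $Ck_j$. The first edge has at most $(2P)^C$ choices. By the bounds on consecutive distances and on balls, the other edges have at most $(C+CP/k_j)^{Ck_j}$ choices. The number of possible pairs is therefore at most
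$$\exp\big(C(j+1)Pb^{-(D-1)j}\big).\tag{8}$$

(*Part III: most sites are good*) The vectors $\theta_{U_j}\xi$ and $\theta_{U_{j+1}}\xi$ agree outside a set of at most $Cb^jP$ coordinates. Given the other coordinates, they have the same law. A unit change in one coordinate changes $\Psi$ by at most $\sigma$. Concentration gives
$$\mathbb P\Big(|\Psi(\theta_{U_j}\xi)-\Psi(\theta_{U_{j+1}}\xi)|>\frac P{8(j+1)^2}\Big)\le4\exp\Big(-\frac{cPb^{-j}}{\sigma^2(j+1)^4}\Big).$$

Since $D>2$, for small $\sigma$ this exponent is at least twice that of (8) in absolute value, for every $j$. Only $O(\log2P)$ levels have $k_j\ge1$. For these, $Pb^{-j}/(j+1)^4\ge cP^\gamma$, where $\gamma=(D-2)/(2D-2)$. Because $\sum_j1/(8(j+1)^2)<1/4$, the second inequality in (6) fails for some bond containing $v$ with probability at most
$$\sum_{P\ge1}C\log(2P)\,e^{-cP^\gamma/\sigma^2}.$$

For the first inequality, use $\min(\alpha,\beta)\ge1-\sigma(|\xi^{\rm down}|+|\xi^{\rm up}|)$. The exponential Markov inequality bounds its failure for one bond by $e^{CP-P/(2\sigma)}$, and (8) with $j=0$ bounds the number of bonds by $e^{CP}$. Both total failure probabilities tend to zero with $\sigma$. So for small $\sigma$, each site is good with probability at least $1-\varepsilon/2$.

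(*Part IV: conclusion*) By (7), $\mathbb E\Psi\le\mathbb EF^*+\varepsilon tn_0/2$. Let $F^-$ and $F^+$ be the maxima of $F$ over the two kinds of patterns in (ii). The four quantities $\Psi,F^*,F^\pm$ are $C\sigma\sqrt{n_0}$-Lipschitz in $\xi$, and $\sqrt{n_0}=o(tn_0)$ because $D>2$. With probability $1-o(1)$, each is within $\varepsilon tn_0/4$ of its mean.

Then $\Psi\le F^*+\varepsilon tn_0$, which is (i). By (i), $\max(F^-,F^+)=F^*$. The map $\theta_X$ shows that $F^-$ and $F^+$ have equal means, and (ii) follows. ■

### C. K-Covers

In these fields every well needs one unit of gas to open. The K-cover inequalities of [2], [3] accordingly take the form
$$\sum_{h\in H}y_h\le K-1,\tag{9}$$
where no well of $H$ precedes another and $|l(S)|=\lfloor B\rfloor+1$ for every $K$-element set $S\subseteq H$.

*Proposition 9:* Let $N$ be large and $B\in[N/3,2N/3]$. Let $I^-,I^+$ be plans with $w(I^-)\le0.11N$ and $w(I^+)\ge0.89N$. The convex combination of these plans that uses $B-14$ units of gas satisfies every inequality (9).

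*Proof:* We may assume $K\le|H|$, and then $K\ge B/14$. The plan $I^-$ has weight at least $1/4$ in the combination. It shuts at least $0.2N$ wells of $l(H)$, and hence at least $0.2N/14$ wells of $H$. Thus $\sum_{h\in H}(1-y_h)\ge14$, which proves (9) when $|H|-K\le13$.

Suppose that $|H|-K\ge14$, and that distinct $h,h'\in H$ share an ancestor $u$. Each ancestor set meets at most $14^2$ others. We can therefore choose $g,g'\in H$ whose ancestor sets are disjoint from each other and from those of $h,h'$. Choose $S\subseteq H$ of size $K-2$ avoiding $g$, $g'$ and all descendants of $u$. Then
$$|l(S\cup\{h,h'\})|+|l(S\cup\{g,g'\})|<|l(S\cup\{h,g\})|+|l(S\cup\{h',g'\})|,$$
although all four terms are equal.

So the ancestor sets of the wells of $H$ are disjoint. Exchanging one member of a $K$-element set shows that they have a common size $a\le14$, and $Ka>B$. Precedence now gives
$$a\sum_{h\in H}y_h\le\sum_{n\in\mathcal N}y_n\le B-14<(K-1)a.\qquad■$$

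### D. Size of the Tree

*Proof of Theorem 2:* Apply Proposition 8 with $\varepsilon=1/1000$, and put $\Delta=tn_0=n_0^{1-1/D}/24$. With probability $1-o(1)$, two further facts hold. At most $0.01N$ noise terms $\sigma\xi$ exceed $1/2$ in absolute value. Also, changing the level of one well changes $v_2$ by at most $\chi=C(1+\sigma\sqrt{\log N})$.

(*Part I: the optimum*) Consider a plan of regret at most $\Delta$ whose site pattern has $m(y)\le n_0/100$. The minority sites and the wells on their edges number at most $0.13n_0<0.05N$. Any other edge well with small noise must follow the majority or add at least $1/2$ to the regret. Since $\Delta=o(N)$, the plan opens at least $0.9N$ wells if the majority is open. If the majority is shut, it uses at most $0.1N$ gas, whatever the rates of the adjustable wells.

Take a feasible allocation and move each open adjustable well to its better endpoint at price 2. This gives a plan $I$. The profit of the allocation is at most $\Phi(2)-\operatorname{reg}_2(I)$ plus twice its gas use. If $\operatorname{reg}_2(I)<\Delta/200$, Proposition 8(i) gives $m(y)\le n_0/100$, and feasibility then forces the gas use to be at most $0.1N$. In either case,
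$$\mathrm{OPT}\le\Phi(2)+2B-\Delta/200.\tag{10}$$

(*Part II: the relaxations*) Let $I^\pm$ be the best plans with the site patterns $y^\pm$ of Proposition 8(ii). Their regrets are at most $\Delta/1000$.

Consider a node of depth $k\le c\Delta/\chi$ that has an allowed plan. In both $I^-$ and $I^+$, open the ancestors of the wells fixed to 1 and shut the descendants of those fixed to 0. These two sets are disjoint and contain at most $14k$ wells in total. For small $c$, the modified plans are allowed, have regret at most $\Delta/500$, and satisfy the hypotheses of Proposition 9.

Their convex combination using $B-14$ units is feasible at the node, satisfies all K-cover inequalities, and has profit at least
$$\Phi(2)+2B-28-\Delta/500.$$
By (10), this exceeds OPT for large $N$, so the node must be branched. The branching variable is fractional in a convex combination of allowed plans, so both children again have allowed plans.

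The tree therefore contains a complete binary tree of depth $\lfloor c\Delta/\chi\rfloor$. The Laakso family with $b$ large enough gives (a), the cubic grid gives (b), and the square grid, where $\chi=O(1)$, gives (c). ■

## VI. CONCLUSIONS AND FUTURE WORKS

Under Assumption 1, two-dimensional fields of any size are solved exactly by a bounded number of linear programs, with any prescribed probability below one. Noise breaks the relaxation into light blocks, and the continuous injection rates absorb the gas that those blocks leave over. In every higher dimension, weak noise can leave two field-wide plans in competition. Branching on variables then needs $2^{\Omega(\sqrt N)}$ nodes, with or without unlifted K-covers.

Several questions remain. Theorem 1 treats one supply constraint with a random right-hand side, so the cases of several facility constraints and of a prescribed supply are open. Its constant is very large, and although Theorem 2(c) rules out polynomial dependence on $1/\sigma$, the true dependence is unknown. It is also open whether lifted K-cover inequalities can overcome the lower bound.
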